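# Sharing One Edge Back-End at Any Load below One Adds Only a Constant Average Feedback Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ terminals that share one edge back-end, which polls them one at a time with a fixed service time and error-free detection. The terminals are independent. Each has i.i.d. times to event, with an arbitrary known distribution of finite mean, and restarts when it receives feedback. Take any single-terminal sampling policies whose total average load $\rho$ is below one. We construct a scheduler under which no terminal needs more samples per event than it does alone. The mean feedback delay, averaged over the nominal mix of events, grows by at most $C(1-\rho)^{-7}$ service times, where $C$ is an absolute constant. For an individual terminal, the bound carries a squared logarithm of the ratio between its samples per event and the system average. We also show that load one cannot be exceeded, that an extra delay of order $1/(1-\rho)$ can be unavoidable, and that first-come-first-served polling can add a delay of order $n$ at arbitrarily small load.

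## 1 Introduction

An edge feedback system watches a process, such as a person carrying out an assembly task, by sending samples to a back-end. When a sample shows that the awaited event has happened, the back-end issues feedback and the next task begins. Both samples and late detection cost energy. Moothedath, Champati and Gross [1] formulated this trade-off and optimised periodic policies for it. They noted that a back-end may serve several terminals, and confined their analysis to one.

A deployment may have dozens or hundreds of users [4], so it matters whether single-terminal designs survive sharing. There are two obstacles. First, good policies are bursty, because they concentrate samples where the event is likely. Second, the loop is closed. A delayed feedback shifts all later events of that terminal, so contention correlates the terminals and can make their bursts collide in every cycle. In this paper we overcome both obstacles at every load below capacity.

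### 1.1 Related Works

The single-terminal problem goes back to the inspection model of Barlow, Hunter and Proschan [2] and its continuous approximation by Keller [3]. Periodic sampling with an offset is treated in [1]. Aperiodic policies are developed for wearable assistants in [4] and for smart-space devices in [5]. These designs optimise one monitored process at a time.

Mahmoody, Kornaropoulos and Upfal [6] give constant-factor probing schedules for many sources, whose events are generated regardless of the probes. Our closed-loop problem is a restless bandit, and its average-load constraint is Whittle's relaxation [7]. Guha, Munagala and Shi [8] approximate the reward of structured restless bandits within constant factors. Hong, Xie, Chen and Wang [9] make the arms follow independent simulated copies. When a fixed fraction of the $n$ arms is activated, they bound the loss per arm by a synchronisation time divided by $\sqrt n$. We have one server and arbitrarily long cycles, and these results do not bound the extra delay per event in terms of the load alone.

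The closest classical tool is the insensitivity of processor-sharing and Whittle networks [10], [11], [12]. Applied directly, it charges a queueing delay to every sample, so the loss grows with the number of samples per event (Lemma 2). To our knowledge, no bound independent of this number and of $n$ was known.

We borrow balanced speeds from [10], [11], [12], and the idea of following a simulation from [9]. Answering several requests with one service is standard in broadcast scheduling [13], and the slot windows of Lemma 5 come from proportionate fair scheduling [14].

### 1.2 Contributions

Our results concern the model of Section 2.

- We prove that arbitrary single-terminal policies with load $\rho<1$ can share the back-end with no extra samples and an average extra delay of $O((1-\rho)^{-7})$. The bound does not depend on $n$, the distributions or the policies. It holds for each terminal up to a squared logarithmic factor (Theorem 1).
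- We construct a product-form simulation that pays for congestion once per event rather than once per sample. A real scheduler can follow it using only the binary sample outcomes.
- We show that the load threshold is exact (Proposition 2) and that polynomial growth in $1/(1-\rho)$ is necessary (Proposition 3).

Section 2 gives the model. Section 3 constructs the simulation, and Section 4 turns it into a scheduler. Section 5 contains the converse results, and Section 6 concludes.

## 2 System Model and Problem Statement

Each terminal $j\in\{1,\dots,n\}$ goes through *monitoring cycles*. The event of a cycle occurs when the age of the cycle reaches the *time to event* (TTE) $\mathcal T$. All TTEs are independent, and those of terminal $j$ have a distribution $F_j$ on $(0,\infty)$ with finite mean $\mu_j$. The first cycles begin at known times no later than $0$.

The time unit is the *service time*, the time needed to upload and process one sample. A sample taken at time $t\ge0$ occupies the back-end exclusively during $[t,t+1)$. It is *successful* if the event has occurred by time $t$. The outcome is known at $t+1$, and a successful sample then triggers the feedback that starts the next cycle.

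A single-terminal *policy* is a sequence of sampling ages $0\le t_1<t_2<\cdots$ tending to infinity. It may be random, independently of $\mathcal T$. The number of samples and the wait are
$$\mathcal S=\min\{k:t_k\ge\mathcal T\},\qquad \mathcal W=t_{\mathcal S}-\mathcal T .$$
Let $\mathcal A_j$ be the set of finite pairs $(s,m)$ for which some policy of terminal $j$ satisfies
$$\mathbb E[\mathcal S]\le s,\qquad \mu_j+\mathbb E[\mathcal W]+1\le m .$$
Thus $m$ bounds the mean cycle length, and $m-\mu_j$ bounds the mean time from event to feedback. The energy penalty of [1], with weights $\alpha_j,\beta_j>0$, becomes
$$\mathcal E_j(s,m)=\alpha_js+\beta_j(m-\mu_j-1).\tag{1}$$
The set $\mathcal A_j$ is convex, since policies can be mixed. Its supporting lines are found by minimising (1) for different weights, which is the single-terminal problem.

A *scheduler* decides when to sample which terminal. It may use the distributions, the past outcomes and randomisation. Let $S_j(T)$ and $N_j(T)$ count the samples and the feedbacks of terminal $j$ up to time $T$. The scheduler *attains* $(s_j,m_j)_{j\le n}$ if, for every $j$,
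$$\limsup_{T\to\infty}\frac{\mathbb E[S_j(T)]}{\mathbb E[N_j(T)]}\le s_j,\qquad \limsup_{T\to\infty}\frac{T}{\mathbb E[N_j(T)]}\le m_j .$$
Table 1 lists the quantities associated with given *targets* $(s_j,m_j)\in\mathcal A_j$.

| Notation | Meaning |
|---|---|
| $\rho=\sum_j s_j/m_j$ | load |
| $\lambda=\sum_j 1/m_j$ | nominal event rate |
| $p_j=1/(\lambda m_j)$ | nominal share of events of terminal $j$ |
| $\bar s=\sum_jp_js_j=\rho/\lambda$ | average number of samples per event |

*Table 1: Notation for a family of targets.*

### 2.1 Problem Statement

The problem $\mathcal P$ is to attain $(s_j,m_j+\Delta_j)_{j\le n}$ with small extra delays $\Delta_j$, given targets with $\rho<1$. The obvious scheduler fails.

**Example 1.** Suppose that requests for samples are served first-come-first-served (FCFS), with ties broken by index. Each terminal keeps at most one request waiting and withdraws it on feedback.

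Let every TTE equal $\mu\ge2n$. Terminal $j$ uses a policy of the type in [1], with offset $\mu-j+\frac12$ and sampling interval $j-\frac12$. This policy has $\mathcal S=2$ and $\mathcal W=0$, so the load $2n/(\mu+1)$ can be arbitrarily small.

Start the terminals so that all first requests arrive at time $0$. Terminal $j$ is sampled unsuccessfully at $j-1$. Its event and its second request occur at $j-\frac12$, and that request is served at $n+j-1$. The first request of its next cycle arrives at $n+\mu+\frac12$, whatever $j$ is. The pattern therefore repeats forever, and every event waits $n-\frac12$.

We first solve a simpler problem $\hat{\mathcal P}$. It concerns a virtual system in which outcomes are known at once and the clocks of the terminals can be slowed. The task is to slow them very little while ensuring that a FCFS queue finishes the work of each cycle before that cycle ends.

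## 3 Solution to the Problem $\hat{\mathcal P}$

In this section the targets have load at most $\rho<1$. For each terminal we fix a policy that shows $(s_j,m_j)\in\mathcal A_j$. We describe a general construction and then specialise it in two ways.

### 3.1 General Virtual System

**Timelines.** A *block* of terminal $j$ is an interval built from one draw of the TTE and the policy. It begins with an empty pad of length
$$d_j=m_j+2-\mathbb E[t_{\mathcal S}]\ge3 .$$
It contains $\mathcal S$ points called *requests*, the $k$-th at distance at least $d_j+t_k$ from its start. It also contains left-closed, right-open intervals called *holds*, each starting at a request. The block ends with the hold that starts at its last request. Its mean length is denoted by $b_j$, and both layouts below have $b_j\ge m_j$.

The *timeline* of terminal $j$ is the stationary two-sided renewal sequence of such blocks on $\mathbb R$. In this section, $\mathbb P$ and $\mathbb E$ refer to independent stationary timelines.

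**Clocks.** Terminal $j$ has a position $y_j$ on its timeline, and is *held* if $y_j$ lies in a hold. To each set $I$ of terminals we assign a weight $\Phi_I(y)$. It depends only on the requests and holds of the terminals $j\in I$ at or before $y_j$, located relative to $y_j$. Write $\Phi$ for the weight of all terminals and $\Phi_{-j}$ for that of all terminals but $j$. Both choices of weights below have two properties:

1. $1\le\Phi_{-j}\le\Phi$, and $\Phi$ is bounded by a deterministic constant.
2. The weights are constant on the boxes of a product of locally finite partitions of $\mathbb R$ into left-closed, right-open intervals.

The positions start at $y(0)=0$ and move with right derivatives
$$v_j(y)=\Phi_{-j}(y)/\Phi(y)\in(0,1].\tag{2}$$
The virtual system runs under the law $\tilde{\mathbb P}$ that has density $\Phi(0)/\mathbb E[\Phi]$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, the blocks that start after position $0$ are still independent, have their original laws, and are independent of all earlier blocks.

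**Queue.** A request at a positive position is *issued* when the terminal reaches it. Issued requests feed a FCFS queue with unit service, initially empty, with ties broken by index. A job $J$ has an arrival time $a_J$ and a service start $r_J$.

A request issued at time $u$ creates a job unless an earlier job $J$ of the same block has $r_J\ge u$. In either case the request is *covered* by a job of its block with $a_J\le u\le r_J$. The queue has no effect on the clocks.

We call the virtual system *safe* if every job is finished by the time its terminal reaches the end of that job's block.

**Lemma 1.** *Let $\hat m_j=b_j\,\mathbb E[\Phi]/\mathbb E[\Phi_{-j}]$. Under $\tilde{\mathbb P}$, the expected number of blocks that terminal $j$ completes by time $T$ is $T/\hat m_j+o(T)$. The expected number of requests that it issues is $T\,\mathbb E[\mathcal S]/\hat m_j+o(T)$.*

*Proof.* Fix the timelines, and let $\varphi_u$ be the time-$u$ map of (2) on $\mathbb R^n$. All speeds are positive and constant on boxes. Paths therefore continue uniquely in both time directions, and $\varphi_u$ is a bijection. The flow is piecewise affine in both directions. Hence the starting points whose paths meet two faces at once, or begin or end on a face, form a null set.

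Suppose that a path crosses a face on which $y_j$ is constant, and that the velocity and weight change from $v,\Phi$ to $v',\Phi'$. The crossing contributes the factor $\mathrm{Id}+(v'-v)e_j^{\mathsf T}/v_j$ to the derivative of $\varphi_u$. Its determinant is $v_j'/v_j$, which equals $\Phi/\Phi'$ because $\Phi_{-j}$ does not depend on $y_j$. Multiplying over the crossings gives
$$\det D\varphi_u(y)=\Phi(y)/\Phi(\varphi_uy)\quad\text{for almost every }y .$$
Thus $\varphi_u$ preserves the measure $\Phi(y)\,\mathrm dy$.

The law $\mathbb P$ is invariant under separate shifts of the timelines. For the cube $B=[0,c]^n$, we obtain
$$\mathbb E[\Phi(0)v_j(\varphi_u0)]=\frac1{c^n}\mathbb E\int_B\Phi(y)v_j(\varphi_uy)\,\mathrm dy=\frac1{c^n}\mathbb E\int_{\varphi_uB}\Phi_{-j}(y)\,\mathrm dy .$$
Since $[u,c]^n\subseteq\varphi_uB\subseteq[0,c+u]^n$, the right side tends to $\mathbb E[\Phi_{-j}]$ as $c\to\infty$. Integrating over $u$ gives $\tilde{\mathbb E}[y_j(T)]=Tb_j/\hat m_j$.

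By the ergodic theorem, the numbers of blocks and of requests in $(0,y]$, divided by $y$, converge to $1/b_j$ and $\mathbb E[\mathcal S]/b_j$, almost surely and in $L^1(\mathbb P)$. We have $y_j(T)\le T$, and $\tilde{\mathbb P}$ has a bounded density. The counts up to $y_j(T)$, divided by $T$, are therefore uniformly integrable, and the lemma follows. ∎

### 3.2 Frequent Events

The first layout is the classical processor-sharing model. Put the $k$-th request at distance $d_j+t_k+k-1$ from the start of the block, and follow every request by a hold of length one. Then $b_j=m_j+2+\mathbb E[\mathcal S]$. Let $q_I$ be the number of held terminals in $I$, and set $\Phi_I=q_I!$.

**Lemma 2.** *This system is safe, and $\hat m_j\le m_j+2+s_j/(1-\rho)$.*

*Proof.* When $q$ terminals are held, each of them moves at speed $1/q$. The holds thus form a processor-sharing queue with unit jobs, and they end in the order in which they begin.

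Let $a_1\le a_2\le\cdots$ be the issue times of all requests. For $i\le k$, holds $i,\dots,k$ are traversed entirely between $a_i$ and the end of hold $k$. So hold $k$ ends no earlier than $\max_{i\le k}(a_i+k-i+1)$. This is the FCFS finishing time when every request creates a job. Consequently no request finds an earlier job of its block waiting, and the system is safe.

Terminal $i$ is held with $\mathbb P$-probability $\mathbb E[\mathcal S]/b_i\le s_i/m_i$. Let $q$ now count the held terminals other than $j$. Writing the first factor $q$ as a sum of independent indicators gives
$$\mathbb E[q\cdot q!]\le\rho\,\mathbb E[(q+1)!]=\rho\,\mathbb E[q\cdot q!]+\rho\,\mathbb E[q!].$$
Hence
$$\hat m_j=b_j+\mathbb E[\mathcal S]\frac{\mathbb E[q\cdot q!]}{\mathbb E[q!]}\le b_j+\frac{s_j\rho}{1-\rho}.\qquad∎$$

This bound is useful when $\lambda$ is bounded below, because $\bar s=\rho/\lambda$. The main difficulty is the case of many samples per event.

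### 3.3 Rare Events

Set
$$\gamma=\frac{1-\rho}5,\quad \theta=1-2\gamma,\quad K=\lceil\gamma^{-2}\rceil,\quad \eta=\frac\gamma K,\quad \kappa=\eta\gamma .$$
Let $M$ be the least positive integer such that
$$\sum_{L>M}6L^2e^{-\kappa L}\le1.\tag{3}$$
Then $\kappa\ge\gamma^4/2$ and $M=O(\kappa^{-1}\ln(1/\kappa))=O(\gamma^{-5})$.

Put the $k$-th request at distance $d_j+t_k$ from the start of the block. Only the last request is followed by a hold, and this hold has length $M+1$. Then $b_j=m_j+M+3$.

Let $Y_j(L)$ be the smaller of $K$ and the number of requests in $(y_j-L,y_j]$. Define
$$Z_I=\max\Big\{L\in\{0,1,2,\dots\}:\sum_{j\in I}Y_j(L)\ge\theta L\Big\},\qquad \Phi_I=\max\{1,Z_I/M\}^{q_I}.\tag{4}$$
We write $Z$ for $Z_I$ when $I$ contains all terminals. Since $Z_I\le nK/\theta$ and $Z_I$ increases with $I$, the weights have the two required properties.

The variable $Z$ measures recent congestion. By (2), a held terminal has speed at most $\min\{1,M/Z\}$. Any other terminal is slowed only if $Z>M$, some terminal is held, and its own removal would lower $Z$. This second slowdown is what preserves the product form. It occurs only during holds, so its cost is proportional to the event rate.

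**Lemma 3.** *This system is safe.*

*Proof.* Suppose not. Let $e$ be the first time at which a block ends with one of its jobs unfinished. Among jobs that arrive before $e$, those of any one terminal have disjoint intervals $[a_J,r_J]$. Within a block this follows from the rule for creating jobs, and across blocks from the choice of $e$.

We first show that, for every job $J$,
$$Z(y(u))\ge r_J-a_J\qquad\text{whenever }u<e\text{ and }a_J\le u\le r_J.\tag{5}$$

Let $G(t)$ be the set of jobs whose interval contains $t$. For $t\le u$, it has at most one job per terminal. Put $u_0=u$ and $G_i=G(u_i)$, and let $u_{i+1}\le u_i$ be the arrival time of the oldest job in $G_i$. All these sets are nonempty. Let
$$g_i=|G_0\cup\dots\cup G_i|,$$
and let $r^*\ge u$ be the service start of the last job in $G_0$.

The oldest job of $G_h$ waits throughout $[u_{h+1},u_h)$, so the server is busy on that interval. A job that starts there precedes it, hence arrived by $u_{h+1}$, and so belongs to $G_{h+1}$. Likewise, the server is busy on $[u,r^*)$, and a job that starts there belongs to $G_0$.

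The interval $[u_{i+1},r^*)$ is therefore filled by at most $g_{i+1}-1$ complete services and a residual service shorter than one. Hence
$$r^*-u_{i+1}<g_{i+1}\qquad(i\ge0).\tag{6}$$

The sequence $g_i$ is bounded. Take the first $i$ with $g_{i+1}\le(1+\gamma)g_i$, and put $L=g_{i+1}$. If $i\ge K$, then
$$g_{i-K}\le(1+\gamma)^{-K}g_i\le\gamma g_i .$$
So the last $K$ of the sets $G_0,\dots,G_i$, or all of them if $i<K$, together contain at least $(1-\gamma)g_i\ge\theta L$ jobs. At most $K$ of these jobs belong to any one terminal.

By (6), these jobs arrived in $(u-L,u]$. Speeds are at most one, so the requests that created them lie in the intervals $(y_j(u)-L,y_j(u)]$. Thus $\sum_jY_j(L)\ge\theta L$, and
$$Z(y(u))\ge L\ge g_1>r^*-u_1\ge r_J-a_J .$$
This proves (5).

Now let $J$ be the last job of the offending block, so that $e<r_J+1$. Let $\sigma$ be the time at which the hold of this block begins. The job $J$ covers the last request, so $a_J\le\sigma\le r_J$.

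By (5), the speed of the terminal is at most $M/(r_J-\sigma)$ on $[\sigma,\min\{e,r_J\})$, if that interval is nonempty. The terminal advances by at most $M$ there, and by less than one in the time that remains before $e$. It cannot have crossed a hold of length $M+1$, which is a contradiction. ∎

**Lemma 4.** *If $\lambda\le\kappa/3$, then $\hat m_j\le m_j+M+4+s_j\lambda$.*

*Proof.* We work at $y=0$ under $\mathbb P$. Let $h_i$ be the indicator that terminal $i$ is held. By stationarity,
$$\mathbb E[h_i]=\frac{M+1}{b_i}\le\frac{2M}{b_i},\qquad \mathbb E[Y_i(L)]\le\frac{Ls_i}{b_i}.$$
Fix $L>M$ and define the independent variables $U_i=(L/M)^{h_i}e^{\eta Y_i(L)}$. Since $\eta Y_i(L)\le\gamma\le1/5$, we have
$$e^{\eta Y_i(L)}\le\min\{3/2,\ 1+(1+\gamma)\eta Y_i(L)\}.$$
It follows that
$$\mathbb E[U_ih_i]\le\frac{3L}{b_i},\qquad \mathbb E\big[U_i(1-h_i)\mathbf 1_{\{Y_i(L)\ge1\}}\big]\le\frac{2Ls_i}{b_i},\tag{7}$$
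and that $\mathbb E[U_i]\le1+(1+\gamma)\eta Ls_i/m_i+3L/m_i$.

Now $(1+\gamma)\rho\le\theta-2\gamma$ and $3\lambda\le\kappa=\eta\gamma$. For every set $I$ of terminals, this gives
$$\prod_{i\in I}\mathbb E[U_i]\le e^{(1+\gamma)\eta\rho L+3\lambda L}\le e^{\eta\theta L-\kappa L}.\tag{8}$$

If $\Phi\ne\Phi_{-j}$, then $Z=L$ for some $L>M$, and one of the following holds:

- $h_j=1$;
- $h_j=0$, $Y_j(L)\ge1$, and $h_i=1$ for some $i\ne j$.

Indeed, if $h_j=0$ and $Y_j(Z)=0$, then removing $j$ changes neither the base nor the exponent in (4). If no terminal is held, both weights equal one.

On the event $\{Z=L\}$ we have $\Phi\le e^{-\eta\theta L}\prod_iU_i$. Apply (7) to the one or two terminals singled out above, and (8) to the others. With (3), this yields
$$\mathbb E[\Phi-\Phi_{-j}]\le\sum_{L>M}e^{-\kappa L}\Big(\frac{3L}{b_j}+\frac{2Ls_j}{b_j}\cdot3L\lambda\Big)\le\frac{1+s_j\lambda}{b_j}.$$
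Since $\mathbb E[\Phi_{-j}]\ge1$, we conclude that $\hat m_j\le b_j+1+s_j\lambda$. ∎

**Proposition 1.** *There is an absolute constant $C_0$ such that, for all targets with load at most $\rho<1$, one of the two virtual systems above is safe and satisfies*
$$\hat m_j\le m_j+C_0(1-\rho)^{-5}(1+s_j\lambda)\qquad\text{for all }j .$$

*Proof.* If $\lambda\le\kappa/3$, use Lemmas 3 and 4. Otherwise $s_j\le3s_j\lambda/\kappa$, and the bound follows from Lemma 2. ∎

## 4 Solution to the Problem $\mathcal P$

Real terminals cannot be slowed, and their outcomes are unknown until they are sampled. Safety resolves both points. It ensures that the real cycle has already reached age $t_k$ when the $k$-th request of its block is issued. The simulation can then pause at each job and wait for a real sample.

To weaken the dependence on $s_j\lambda$, we split the terminals into classes with separate simulations. Class $k$ is given a virtual service time $\tau_k\ge1$, with $\sum_k1/\tau_k\le1$. A *slot* is an interval $[t,t+1)$ with $t$ a nonnegative integer.

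**Lemma 5.** *Distinct slots can be assigned to the pairs $(k,i)$, $i\ge0$, so that the slot of $(k,i)$ lies in the window $\big[\lfloor i\tau_k\rfloor,\lceil(i+1)\tau_k\rceil\big]$. The slots of each class increase with $i$.*

*Proof.* An interval of $L$ slots contains at most $L/\tau_k$ windows of class $k$, and so at most $L$ windows in total. This gives Hall's condition. The windows are finite, so distinct representatives exist. Consecutive windows of a class share at most one slot, which gives the order. ∎

**Lemma 6.** *For each class $k$, take one of the safe systems of Section 3 with $\tau_k$ as its time unit. Some scheduler attains $(s_j,\tau_k\hat m_j)$ for every terminal $j$, where $k$ is the class of $j$.*

*Proof.* Assume at first that a successful sample also reveals the exact TTE.

*The scheduler.* For each class, the scheduler draws under $\tilde{\mathbb P}$ the blocks that start at or before position $0$. Jobs of these blocks take no real sample. The $c$-th later block of terminal $j$ is built from the TTE of its $c$-th real cycle and a fresh draw of the policy. The timelines of each class then have law $\tilde{\mathbb P}$.

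We measure all times in the original unit. A job $J$ of class $k$ uses the slot $(k,i)$ with $i=\lceil(r_J+1)/\tau_k\rceil$. Service starts in the class are at least $\tau_k$ apart, so successive jobs use strictly later slots. The slot begins after $r_J$ and ends before $r_J+2\tau_k+2$. It therefore ends at most $3\tau_k$ after the virtual finishing time $r_J+\tau_k$. In this slot the terminal is sampled, unless an earlier job of the same block was already successful.

*Real cycles keep up.* Suppose that the terminal enters a block at time $e$. We claim that the corresponding real cycle begins by $e+3\tau_k$. This holds for the first cycle.

Assume the claim for one block. Speeds are at most one and the pad has length at least $3\tau_k$. So the request with policy age $t_l$ is issued no earlier than $e+3\tau_k+t_l$. The slot of the job that covers it begins later still. Hence
$$\text{a sample taken for that job has real age at least }t_l.\tag{9}$$
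In particular, the last job of the block is successful unless an earlier one was. By safety, the feedback comes at most $3\tau_k$ after the block ends. This proves the claim for the next block.

*Causality.* Suppose that the slots of the first $h$ jobs of a class have passed. To simulate up to the arrival of job $h+1$, the scheduler needs to know which of the preceding requests were the last in their blocks. Each of them is covered by one of the first $h$ jobs.

If the block has had a successful sample, its TTE is known. Otherwise the covering sample failed, and (9) shows that the request is not the last. The scheduler can therefore compute job $h+1$ and its slot before that slot begins.

*Rates.* The count $S_j(T)$ is at most the number of requests issued by $T$. The count $N_j(T)$ is at least the number of blocks completed by $T-3\tau_k$, minus one. Lemma 1 now gives the stated pairs.

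*Binary outcomes.* Finally, we remove the initial assumption. After a success at age $x$, let $x'$ be the age of the last unsuccessful sample in that cycle, or $0$ if there was none. The scheduler draws a value from $F_j$ conditioned on $(x',x]$ and uses it in place of the TTE.

Given the history, the true TTE has this same conditional law. It has no further effect on the real system, because the next cycle begins at the feedback. By induction over the samples, the law of the history, and hence of $S_j$ and $N_j$, is unchanged. ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Section 2, let $(s_j,m_j)\in\mathcal A_j$ be any targets with load $\rho<1$. Then some scheduler attains $(s_j,m_j+\Delta_j)_{j\le n}$ with*
$$\Delta_j\le\frac{C}{(1-\rho)^7}\ln^2\!\Big(e+\frac{s_j}{\bar s}\Big),\qquad \sum_jp_j\Delta_j\le\frac{4C}{(1-\rho)^7}.$$
*In particular, the energy penalty of terminal $j$ exceeds $\mathcal E_j(s_j,m_j)$ by at most $\beta_j\Delta_j$.*

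*Proof.* Let class $0$ consist of the terminals with $s_j\le\bar s$. For $k\ge1$, let class $k$ consist of those with $2^{k-1}\bar s<s_j\le2^k\bar s$. Denote the load and event rate of class $k$ by $\rho_k$ and $\lambda_k$. For each nonempty class, define
$$\frac1{\tau_k}=\frac{\rho_k}{\sqrt\rho}+\frac{1-\sqrt\rho}{(k+1)(k+2)} .$$
Then
$$\sum_k\frac1{\tau_k}\le1,\qquad \rho_k\tau_k\le\sqrt\rho,\qquad \tau_k\le\frac{2(k+1)(k+2)}{1-\rho}.$$

With $\tau_k$ as time unit and service time, the pairs $(s_j,m_j/\tau_k+1)$ are valid targets for class $k$. Their load is at most $\sqrt\rho$, and their event rate is at most $\lambda_k\tau_k$. Proposition 1 and Lemma 6 give
$$\Delta_j\le\tau_k\Big(1+C_0(1-\sqrt\rho)^{-5}(1+s_j\lambda_k\tau_k)\Big).$$
For $k\ge1$ we have $s_j\lambda_k\le2\rho_k$, so $s_j\lambda_k\tau_k\le2$. For $k=0$ we have $s_j\lambda_0\le\bar s\lambda=\rho$, so $s_j\lambda_0\tau_0\le4/(1-\rho)$.

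In both cases $\Delta_j=O((k+1)^2(1-\rho)^{-7})$, which is the first bound. The second follows from $\ln^2(e+x)\le e+x$ and $\sum_jp_js_j=\bar s$. ∎

## 5 Limits of Sharing

### 5.1 The Load Threshold

The conditions of Theorem 1 are necessary, apart from their boundary. We write $\bar{\mathcal A}_j$ for the closure of $\mathcal A_j$.

**Proposition 2.** *If a scheduler attains finite pairs $(s_j,m_j)_{j\le n}$, then there are $s_j'\le s_j$ with $(s_j',m_j)\in\bar{\mathcal A}_j$ and $\sum_js_j'/m_j\le1$.*

*Proof.* Choose horizons $T\to\infty$ along which every ratio $\mathbb E[S_j(T)]/\mathbb E[N_j(T)]$ converges, and call the limits $s_j'$. The load inequality follows from $\sum_jS_j(T)\le T+1$.

Fix $j$ and $T$. After time $T$, complete the current cycle of terminal $j$ by sampling it every $\sqrt T$ time units. For the $c$-th cycle, let $H_c$ be the event that it starts by $T$. Consider also the ages at which this cycle would be sampled if all its samples failed. Both are functions of the other TTEs and of the scheduler's randomness. Given $H_c$, these ages therefore form a policy.

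Mix these policies with weights proportional to $\mathbb P(H_c)$, and note that $\sum_c\mathbb P(H_c)\ge\mathbb E[N_j(T)]$. At most $T+1$ cycles are involved. Let $X$ be the largest of their TTEs. Since $\mu_j<\infty$, we have $\mathbb E[X]=o(T)$.

These cycles have total length at most $T+X+O(\sqrt T)$, and use at most $S_j(T)+1+X/\sqrt T$ samples. The mixed policy thus has mean cycle length at most $m_j+o(1)$, and takes at most $s_j'+o(1)$ samples on average. ∎

**Corollary 1.** *Consider $n$ identical terminals. Let $\mathcal E^*$ be the infimum of (1) over pairs that some scheduler attains for all terminals at once, and let*
$$\mathcal E_{\rm rel}(\rho)=\inf\{\mathcal E(s,m):(s,m)\in\bar{\mathcal A},\ ns\le\rho m\}.$$
*Then, for every $\rho\in(0,1)$,*
$$\mathcal E_{\rm rel}(1)\le\mathcal E^*\le\mathcal E_{\rm rel}(\rho)+2\beta C(1-\rho)^{-7}.$$

*Proof.* The lower bound follows from Proposition 2, using the smallest $s_j'$. For the upper bound, apply Theorem 1 to $(s+\varepsilon,m+\varepsilon)\in\mathcal A$, use $\ln^2(e+1)<2$, and let $\varepsilon\to0$. ∎

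Both bounds involve only a single-terminal optimisation with one linear constraint.

### 5.2 Dependence on the Load

**Proposition 3.** *For every $\rho\in[23/24,1)$ there are identical terminals and common targets $(s,m)$ of load $\rho$ with the following property. Every scheduler that attains cycle lengths $m+\Delta_j$, with any numbers of samples, has*
$$\bar\Delta:=\frac1n\sum_j\Delta_j\ge\frac1{5000(1-\rho)} .$$

*Proof.* Let $\ell=\lfloor(24(1-\rho))^{-2}\rfloor\ge1$. Let the TTE equal $D$ (a short cycle) or $D+\ell$ (a long cycle), with equal probabilities. Sampling at these two ages gives $s=3/2$ and $m=D+\ell/2+1$, with no wait. Choose $n$ and $D\ge2\ell$ so that $3n/(2m)=\rho$.

Let $t$ be uniform on $[0,T]$. The relations below hold up to terms that vanish as $T\to\infty$. Define the following counts:

- $Q$: cycles whose event has occurred by $t$, but which have had no successful sample by $t$.
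- $A$: cycles that reach age $D$ in $(t-\ell,t]$.
- $A'$: cycles that reach age $D$ in $(t-2\ell,t-\ell]$.
- $B$: long cycles among those counted by $A'$. Their events occur in $(t-\ell,t]$.

By Wald's identity, terminal $j$ waits for a fraction at most $\Delta_j/(m+\Delta_j)$ of the time. Hence $\mathbb E[Q]\le\bar\Delta$. Moreover,
$$\mathbb E[A]\ge\ell\sum_j\frac1{m+\Delta_j}\ge\tfrac23(\rho\ell-\bar\Delta),\qquad \mathbb E[A+B]=\tfrac32\mathbb E[A].$$

The cycles counted by $A$ and $B$ are distinct, and at most $\ell$ samples are taken in $(t-\ell,t]$. So at least $(A+B-\ell)^+$ of these cycles have not been sampled since reaching age $D$ or $D+\ell$, respectively. Such a cycle of $B$ contributes to $Q$. Such a cycle of $A$ has revealed nothing about its type, so it contributes with probability $1/2$. Therefore $\mathbb E[(A+B-\ell)^+]\le2\bar\Delta$, and
$$\mathbb E|A+B-\ell|\le(1-\rho)\ell+5\bar\Delta.\tag{10}$$

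Both $A$ and $A'$ are determined by time $t-D$. At that time the cycles of $A'$ are younger than $D$, so their types are still hidden. Given $A$ and $A'$, the count $B$ is thus binomial with parameters $A'$ and $1/2$. By symmetry and the fourth-moment bound, its mean distance from any constant is at least $\sqrt{A'}/4$. Since $A'$ is a time shift of $A$,
$$\mathbb E|A+B-\ell|\ge\frac{\mathbb E[\min\{A,\ell\}]}{4\sqrt\ell}\ge\frac{\ell/3-3\bar\Delta}{4\sqrt\ell}.$$
Together with (10), this gives
$$6\bar\Delta\ge\frac{\sqrt\ell}{12}-(1-\rho)\ell\ge\frac{\sqrt\ell}{24}.$$
The claim follows from $\ell\ge\frac12(24(1-\rho))^{-2}$. ∎

## 6 Conclusion and Future Scope

We studied independent terminals with known TTE distributions that share a back-end serving one sample at a time. Their sampling policies can be designed separately, subject only to a total average load below one. A scheduler then realises these designs with no extra samples, and with an average extra delay bounded in terms of the load alone. This applies to the periodic policies of [1] as well as to optimal aperiodic policies.

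Three questions remain. First, our constants are large and were not optimised, and the correct exponent of $1/(1-\rho)$ is only known to lie between $1$ and $7$. Second, we do not know whether the logarithmic factor for terminals with unusually many samples per event can be removed. Third, the scheduler may need the outcome of one sample before it chooses the next, so pipelined processing and detection errors are not covered.
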